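# Grokking after Norm Minimisation: The Range of Delays in Overparameterised Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow with small weight decay $\lambda$ first interpolates the data and then, at times of order $1/\lambda$, minimises the norm along the interpolation manifold. We ask whether this second phase is the last one in overparameterised matrix sensing and completion. When the manifold is regular, we prove that nothing further happens before time $\lambda^{-3}$, and that for almost all labels nothing further happens at all. The exponent $3$ is sharp: in an explicit $4\times4$ completion problem, norm minimisation ends at a wrong matrix, and the ground truth is recovered at time $\lambda^{-3}$. Every integer $a\ge3$ occurs as the exponent of such a delay $\lambda^{-a}$. For an $n\times n$ factor, the largest possible exponent is $2^{\Theta(n^2)}$.

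## 1 Introduction

A model trained with weight decay may fit its training set long before it generalises. This is the *grokking* phenomenon of Power et al. (2022). Boursier, Pesme and Dragomir (2025) explain it by a separation of timescales. As the weight decay $\lambda$ vanishes, the weights first reach a manifold $\mathcal M$ of minimisers of the training loss. They then follow the Riemannian gradient flow of the norm on $\mathcal M$, at speed $\lambda$.

These authors identify the end of training with the end of the Riemannian flow under one additional hypothesis: the latter must converge to a *strict* local minimum of the norm. Their leading nonconvex example, matrix factorisation, violates this hypothesis because the factors can be rotated. Its minimum-norm interpolators may also make different predictions. This leads to our question: *can such a model still grok after its norm has been minimised, and how long can this take?*

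**Informal statement of the result.** We train a factor $W\in\mathbb R^{n\times n}$ on linear measurements of $WW^\top$, from an invertible initialisation.

**Theorem 1 (Main result, informal).** *Suppose that $\mathcal M$ is regular and the unregularised flow is bounded. As $\lambda\to0$:*

1. ***(A gap, Propositions 1 and 2.)** The Riemannian flow describes the trajectory up to any time $o(\lambda^{-3})$. For almost all labels, it does so forever.*
2. ***(A third phase, Propositions 3 and 5.)** At time $\lambda^{-3}$ the weights can start moving among the minimum-norm interpolators. In a $4\times4$ completion problem, this phase recovers the ground truth.*
3. ***(Longer delays, Proposition 6.)** For each integer $a\ge3$, some instance of size $n=O(\log a)$ groks at time $\lambda^{-a}$.*
4. ***(The worst case, Propositions 4 and 6.)** The largest exponent in size $n$ is $2^{\Theta(n^2)}$.*

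**Link with grokking.** During the late transition in our examples, the training loss is $O(\lambda^2)$ and the norm is within $o(1)$ of its minimum. The test loss nevertheless falls from a positive constant to zero. Weight decay can therefore produce generalisation with no visible decrease of the norm.

## 2 Related work

**The timescale of weight decay.** Liu et al. (2023) proposed slow norm reduction as a cause of grokking, and Lyu et al. (2024) proved a transition of this kind from large initialisations. The Riemannian description is due to Boursier et al. (2025), building on Katzenberger (1991) and Li et al. (2022); see also Musat (2025). Later quantitative results, such as those of Xu et al. (2026) for ridge regression and of Kim (2026), find delays proportional to $1/\lambda$ up to logarithms. We know of no earlier factorised model with a proved delay $\lambda^{-a}$, $a>1$.

**Factorisation and the nuclear norm.** The relation between factorised objectives and semidefinite programs goes back to Burer and Monteiro (2003). Gunasekar et al. (2017) and Li et al. (2021) ask whether small initialisation minimises the nuclear norm. With weight decay it is minimised, and our subject is the motion among its minimisers.

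**Several timescales.** Hierarchies of reduced energies and slow flows are classical (Fenichel, 1979; Anzellotti and Baldo, 1993; Sandier and Serfaty, 2004). Our reduction lemma, Lemma 2, uses these ideas. Our contribution concerns which timescales matrix factorisation can produce.

**Large exponents in semidefinite programming.** Repeated squaring underlies Khachiyan's example (see Pataki and Touzov, 2024) and the error bounds of Sturm (2000), where the exponents are $2^{\Theta(n)}$. Basu and Mohammad-Nezhad (2022) bound the convergence exponent of the central path by quantifier elimination, a tool we also use. Our lower bound fits $\Omega(n^2)$ squarings into size $O(n)$. Their layout is borrowed from Strassen's (1987) extraction of independent products from matrix multiplication.

## 3 Setting and preliminaries

Let $\mathcal A$ be a linear map from symmetric $n\times n$ matrices to $\mathbb R^m$, and let $y\in\mathbb R^m$. We write $|\cdot|$ for Euclidean and Frobenius norms, and set
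$$h(W)=\mathcal A(WW^\top),\qquad F(W)=\tfrac14|h(W)-y|^2,\qquad F_\lambda(W)=F(W)+\tfrac\lambda2|W|^2 .$$
The curve $W^\lambda$ solves $\dot W=-\nabla F_\lambda(W)$ from a point $W_0$ independent of $\lambda$. With $Z(\nu)=I-\mathcal A^*\nu$,
$$\nabla F_\lambda(W)=\lambda Z(\nu)W\qquad\text{whenever}\qquad h(W)=y-\lambda\nu. \tag{1}$$
Let $J_W$ be the differential of $h$, so that $J_W^*\mu=2\mathcal A^*(\mu)W$.

**Assumption 1.** The set $\mathcal M=h^{-1}(y)$ is nonempty, and $J_W$ is onto for every $W\in\mathcal M$.

**Assumption 2.** $W_0$ is invertible, and the unregularised flow $W^0$ is bounded.

Since $\nabla^2F=\frac12J^*J$ on $\mathcal M$, Assumption 1 gives the Morse–Bott property, uniformly on bounded sets. Boundedness of $W^0$ is also assumed by Boursier et al. It is automatic if $F$ is coercive or if $W_0$ is close enough to $\mathcal M$.

### 3.1 The first two phases and the dual certificate

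Let $\Sigma$ be the compact set of minimum-norm points of $\mathcal M$. Let $W^\circ$ be the Riemannian gradient flow of $\frac12|W|^2$ on $\mathcal M$, started at $W^0(\infty)$. Part (i) below is essentially the main result of Boursier et al.

**Lemma 1.** *Under Assumptions 1 and 2, $W^0$ converges to a point of $\mathcal M$, and:*

*(i) $W^\lambda(\tau/\lambda)\to W^\circ(\tau)$ uniformly on compact subsets of $(0,\infty)$, and $F(W^\lambda(t))=O(\lambda^2)$ uniformly for $t\ge\lambda^{-1/2}$.*

*(ii) $W^\circ$ converges to a point $W^\circ_\infty\in\Sigma$. There is a unique $\nu_0$ such that $Z_0:=Z(\nu_0)\succeq0$ and $\Sigma=\{W\in\mathcal M:Z_0W=0\}$.*

Completing the square shows that $F_\lambda$ equals the constant $\frac\lambda2\langle\nu_0,y\rangle-\frac{\lambda^2}4|\nu_0|^2$ plus
$$E_\lambda(W)=\tfrac14|h(W)-y+\lambda\nu_0|^2+\tfrac\lambda2\langle Z_0W,W\rangle\ \ge0. \tag{2}$$
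For $u,\lambda\le1$, the sets $\{E_\lambda\le u\lambda\}$ are uniformly bounded, and they enter any neighbourhood of $\Sigma$ as $u,\lambda\to0$. Lemma 1 also gives
$$\lim_{T\to\infty}\ \lim_{\lambda\to0}\ E_\lambda(W^\lambda(T/\lambda))/\lambda=0. \tag{3}$$
As $E_\lambda$ decreases along the flow, $W^\lambda$ stays in any prescribed neighbourhood of $\Sigma$ after time $T/\lambda$, for $T$ large and $\lambda$ small.

## 4 Dynamics beyond the Riemannian flow

We first show that the second phase is followed by a long pause. We then describe the motion that can end this pause, and bound the total duration of training. Complete proofs are in the appendices.

### 4.1 No motion before time $\lambda^{-3}$

**Proposition 1.** *Under Assumptions 1 and 2, if $\varepsilon>0$ and $\lambda^3t_\lambda\to0$, then*
$$\sup_{\varepsilon/\lambda\le t\le t_\lambda}|W^\lambda(t)-W^\circ(\lambda t)|\longrightarrow0 .$$

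No regularity of $\Sigma$ is required. The statement does use the factorised structure. For the planar loss $\frac12k(\phi)(\rho-1)^2$ in polar coordinates, minimising the regularised loss over $\rho$ leaves $\frac\lambda2-\frac{\lambda^2}{2k(\phi)}+O(\lambda^3)$, which already varies at order $\lambda^2$. In our setting that term is constant, because a single multiplier $\nu_0$ certifies all of $\Sigma$.

**Sketch of proof.** Formula (2) gives $\lambda\partial_\lambda E_\lambda\le(1+o(1))E_\lambda$ at nearly critical points with $E_\lambda\gg\lambda^3$. A curve of such points therefore cannot have energy of order $\lambda^\alpha$ with $1<\alpha<3$. Curve selection turns this into a Łojasiewicz inequality that is uniform in $\lambda$ down to energies of order $\lambda^3$. The remaining energy cannot pay for a displacement of order one in time $o(\lambda^{-3})$. ∎

**Proposition 2.** *For every $\mathcal A$, the following holds for all $y$ outside a Lebesgue-null set. If $\mathcal M\ne\emptyset$, then Assumption 1 holds, and under Assumption 2 the conclusion of Proposition 1 holds with $t_\lambda=\infty$.*

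### 4.2 The third phase

We call $\Sigma$ *nondegenerate* if it is a smooth submanifold with $T_x\Sigma=\{\delta:Z_0\delta=0,\ J_x\delta=0\}$. We write $\Sigma'$ for its component containing $W^\circ_\infty$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, with $\Sigma$ nondegenerate. Let $a\ge3$ be an integer. Let $\iota_\lambda(x)$ be smooth in $(x,\lambda)\in\Sigma\times(-\lambda_0,\lambda_0)$, with $\iota_0(x)=x$ and*
$$\nabla F_\lambda(\iota_\lambda(x))=\lambda^a\xi(x)+O(\lambda^{a+1}).$$
*Then the tangential part of $\xi$ on $\Sigma'$ is the gradient of a smooth function $\mathcal V$. Let $\dot x=-\operatorname{grad}_\Sigma\mathcal V(x)$ with $x(0)=W^\circ_\infty$, and suppose that $\lambda t_\lambda\to\infty$.*

*(i) If $\lambda^at_\lambda\to\tau<\infty$, then $W^\lambda(t_\lambda)\to x(\tau)$.*

*(ii) If $\lambda^at_\lambda\to\infty$, every limit point of $W^\lambda(t_\lambda)$ lies in $\{x\in\Sigma':\mathcal V(x)\le\inf_\tau\mathcal V(x(\tau))\}$.*

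**Proposition 3.** *Under Assumptions 1 and 2, if $\Sigma$ is nondegenerate, Lemma 2 applies with $a=3$ and*
$$\mathcal V(x)=\min\big\{\tfrac12\langle Z_0\delta,\delta\rangle:\ J_x\delta=-\nu_0\big\}. \tag{4}$$

By (2), weight decay shifts the labels by $-\lambda\nu_0$. All points of $\Sigma$ absorb this shift at the same first-order cost in norm. The third phase decreases the second-order cost, which is (4).

### 4.3 An upper bound on the duration of training

The next result needs neither a manifold nor a bounded unregularised flow.

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. For any $\mathcal A$, $y$ and invertible $W_0$, and all sufficiently small $\lambda>0$, the flow converges to a global minimiser of $F_\lambda$, and*
$$|W^\lambda(t)-W^\lambda(\infty)|\le\lambda\qquad\text{for all }t\ge\lambda^{-2^{C_0n^2}}.$$

**Comparison with Boursier et al. (2025).** Their approximation holds up to times $T/\lambda$, and Proposition 1 extends it to the optimal horizon for this model. Proposition 2 replaces strict minimality by genericity of the labels. The examples below show that some such hypothesis is necessary, even if only the predictions $WW^\top$ are compared.

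## 5 Examples

Let $y=\mathcal A(X^\star)$ for a ground truth $X^\star\succeq0$.

**Definition.** The flow *groks with exponent $a$* if there is a continuous function $L$ on $[0,\infty]$, positive on $[0,\infty)$ and with $L(\infty)=0$, such that
$$|W^\lambda(t_\lambda)W^\lambda(t_\lambda)^\top-X^\star|^2\to L(\tau)\quad\text{whenever }\lambda t_\lambda\to\infty\text{ and }\lambda^at_\lambda\to\tau\in[0,\infty].$$

**Matrix completion.** Consider this rank-two matrix, of which nine entries $\Omega$ are observed:
$$M^\star=\begin{pmatrix}4&2&2&2\\2&1&1&1\\2&1&2&2\\2&1&2&2\end{pmatrix},\qquad\text{observed: }\begin{pmatrix}4&2&2&2\\2&?&?&?\\?&1&2&?\\?&1&?&2\end{pmatrix}.$$
The loss is $\sum_{(i,j)\in\Omega}((UV^\top)_{ij}-M^\star_{ij})^2$ with $U,V\in\mathbb R^{4\times8}$, the overparameterisation used by Boursier et al. This is our setting with $W=\binom UV$, $h(W)_{ij}=2(UV^\top)_{ij}$, and $X^\star$ made of four copies of $M^\star$.

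**Proposition 5.** *This instance satisfies Assumption 1. From every initialisation satisfying Assumption 2, it groks with exponent $3$.*

Here the completions of minimum nuclear norm form a segment, on which the entries $(3,4)$ and $(4,3)$ share a value in $[0,2]$. The second phase stops strictly inside the segment. The third carries this value to $2$.

**Matrix sensing.** With general measurements, the potential (4) can be constant, and the same can hold at many subsequent orders.

**Proposition 6.** *For each pair $(a,n)$ below, there is an instance with $F$ coercive that satisfies Assumption 1 and groks with exponent $a$ from every invertible initialisation:*

*(i) any integer $a\ge3$, with some $n\le6\log_2a+2$;*

*(ii) $a=2^{p^2}+1$, for any integers $p\ge1$ and $n\ge4p+1$.*

In these instances $\mathcal M$ is compact, so both standing assumptions of Boursier et al. hold globally. By Propositions 4 and 6, the largest grokking exponent in size $n\ge5$ lies between $2^{\lfloor(n-1)/4\rfloor^2}$ and $2^{C_0n^2}$.

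**Sketch of proof.** We choose the measurements so that the vanishing of a Schur complement of $Z(\nu)$ forces some coordinates of $\nu$ to be products of others. The label shift feeds an input of order $\lambda$ into this arithmetic circuit. Its output, of order $\lambda^{a-1}$, is the eigenvalue of $Z(\nu)$ attached to one spurious row of $W$. By (1), that row decays at rate $\lambda^a$. ∎

## 6 Conclusion

For regular matrix sensing problems, norm minimisation is the last phase for almost all labels, and it is always the last phase before time $\lambda^{-3}$. For special labels, generalisation can come later, with a worst-case exponent that is exponential in the number of parameters.

Our results are asymptotic in $\lambda$ for a fixed instance. They do not cover labels perturbed by an amount depending on $\lambda$, or determine which non-integer exponents above $3$ occur. Only Proposition 4 covers singular interpolation sets.

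## Appendix A. Main proofs

Constants $c,C>0$ may depend on the instance and on $W_0$, but not on $\lambda$. We freely use Łojasiewicz's inequality and convergence theorem, and standard facts on semialgebraic sets (Bochnak et al., 1998). Lemmas 1 and 2, and the next two lemmas, are proved in Appendix B.

**Lemma 3.** *Let $\dot W=-G(t)W$ on $[t_1,t_2]$. Suppose that a symmetric matrix $G_0$ has an eigenvalue at most $-\mu<0$, and that $\|G(t)-G_0\|_{\rm op}\le\mu/(4n)$ throughout. Then $|W(t_2)|\ge e^{\mu(t_2-t_1)/2}\sigma_{\min}(W(t_1))$.*

**Lemma 4.** *Under Assumptions 1 and 2, if $\Sigma$ is nondegenerate, the range of $W^\circ_\infty$ is $\ker Z_0$.*

### A.1 Proof of Proposition 1

Write $E=E_\lambda(W)$ and $\rho=h(W)-y+\lambda\nu_0$, so that $\nabla E=\mathcal A^*(\rho)W+\lambda Z_0W$. Near $\Sigma$, the map $J_W$ is uniformly onto. Also $|Z_0W|^2\le CE/\lambda$. Hence $|\rho|\le C(|\nabla E|+\sqrt{\lambda E})$, and for a fixed constant $C_1$,
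$$\lambda\,\partial_\lambda E=\tfrac\lambda2\langle\rho,\nu_0\rangle+\tfrac\lambda2\langle Z_0W,W\rangle\le E+C_1\lambda|\nabla E|+C_1\sqrt{\lambda^3E}. \tag{5}$$
Set $K=C_1^2$ and $u=E/\lambda$. Consider the bounded semialgebraic set
$$\mathcal D=\{(W,\lambda,u):0<\lambda\le1,\ u\lambda=E_\lambda(W),\ K\lambda^2\le u\le1\}.$$

*We claim that $|\nabla E|/E\to\infty$ uniformly on $\mathcal D$ as $u\to0$.* Otherwise, the curve selection lemma gives an analytic curve $(W(s),\lambda(s),u(s))$ that lies in $\mathcal D$ for $s>0$, with $u(0)=0$ and $|\nabla E|=O(E)$. Necessarily $\lambda(0)=0$ and $W(0)\in\Sigma$.

Let $k,l\ge1$ be the orders of vanishing of $\lambda(s)$ and $u(s)$. Then $l\le2k$, and $E$ has order $k+l$. On the other hand,
$$s\frac{dE}{ds}=s\langle\nabla E,W'\rangle+\frac{s\lambda'}{\lambda}\,\lambda\partial_\lambda E .$$
Dividing by $E$ and using (5) gives
$$k+l\le k\Big(1+C_1\lim_{s\to0}\sqrt{\lambda^2/u}\Big).$$
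If $l<2k$, the limit is zero, so $l\le0$. If $l=2k$, the limit is at most $1/C_1$, so $l\le k$. Both conclusions are impossible, which proves the claim.

A semialgebraic function of $u$ that tends to infinity at $0$ dominates a negative power of $u$. So there are $\eta,u_0>0$ such that
$$|\nabla E|\ge\lambda(E/\lambda)^{1-\eta}\qquad\text{whenever }K\lambda^3\le E\le u_0\lambda .$$
In this range the flow satisfies $-\frac d{dt}(E/\lambda)^\eta\ge\eta|\dot W|$. Once $E\le K\lambda^3$, the remaining integral of $|\dot W|^2$ is at most $K\lambda^3$. For $T$ large, $\lambda$ small and $t\ge T/\lambda$, Cauchy–Schwarz therefore gives
$$|W^\lambda(t)-W^\lambda(T/\lambda)|\le\eta^{-1}\big(E_\lambda(W^\lambda(T/\lambda))/\lambda\big)^\eta+\sqrt{K\lambda^3t}.$$
Let $\lambda\to0$ and then $T\to\infty$, and apply (3) and Lemma 1. ∎

### A.2 Proof of Proposition 2

The function $\varphi(y')=\min\{\operatorname{tr}X:X\succeq0,\ \mathcal A(X)=y'\}$ is convex and semialgebraic. It is analytic on an open semialgebraic set $Y$ that covers its domain up to a null set. On $h^{-1}(Y)$, define $\psi(W)=|W|^2-\varphi(h(W))\ge0$.

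We use the existence of Thom stratifications (Loi, 1997) in the following form. The set $\psi^{-1}(0)$ has a finite partition into semialgebraic manifolds $S$ such that, at any $x\in S$, every limit of $\nabla\psi/|\nabla\psi|$ is normal to $S$.

By Sard's theorem, almost every $y\in Y$ is a regular value of $h$ and of every $h|_S$. Fix such a $y$. At $x\in\Sigma\cap S$, no vector $J_x^*\mu$ with $\mu\ne0$ is normal to $S$. By compactness, on a neighbourhood of $\Sigma$,
$$|J_W^*\mu+s\nabla\psi(W)|\ge c\big(|\mu|+|s\nabla\psi(W)|\big)\qquad\text{for all }\mu\in\mathbb R^m,\ s\in\mathbb R. \tag{6}$$

Now $F_\lambda=k_\lambda\circ h+\frac\lambda2\psi$, where $k_\lambda(y')=\frac14|y'-y|^2+\frac\lambda2\varphi(y')$ is $\frac12$-strongly convex. Put $\hat E=F_\lambda-\min k_\lambda$. Since $\min k_\lambda=\min F_\lambda$, we have $0\le\hat E\le E_\lambda$.

Łojasiewicz's inequality gives $|\nabla\psi|\ge c\psi^{1-\eta}$ near $\Sigma$, for some $\eta\in(0,\frac12]$. When $\hat E\le\lambda\le1$, (6) yields
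$$|\nabla F_\lambda|\ge c\big((k_\lambda\circ h-\min k_\lambda)^{1/2}+\lambda\psi^{1-\eta}\big)\ge c'\lambda(\hat E/\lambda)^{1-\eta}.$$
The entire length of the trajectory after time $T/\lambda$ is thus at most $C(E_\lambda(W^\lambda(T/\lambda))/\lambda)^\eta$. We conclude by (3) and Lemma 1. ∎

### A.3 Proof of Proposition 3

By nondegeneracy, (4) has a unique minimiser $\delta(x)$ orthogonal to $T_x\Sigma$. It satisfies $Z_0\delta=\mathcal A^*(\mu)x$ for a unique $\mu(x)$, and both $\delta$ and $\mu$ are smooth in $x$.

Since $h(x+\lambda\delta)=y-\lambda\nu_0+O(\lambda^2)$, the implicit function theorem provides a smooth correction in the range of $J_x^*$ such that
$$\iota_\lambda(x)=x+\lambda\delta+O(\lambda^2),\qquad h(\iota_\lambda(x))=y-\lambda(\nu_0+\lambda\mu).$$
By (1),
$$\nabla F_\lambda(\iota_\lambda(x))=\lambda(Z_0-\lambda\mathcal A^*\mu)(x+\lambda\delta+O(\lambda^2))=O(\lambda^3).$$
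By (2), $E_\lambda(\iota_\lambda(x))=\lambda^3\mathcal V(x)+O(\lambda^4)$. Differentiating this smooth expansion along $\Sigma$ identifies the tangential part of $\xi$ with $\operatorname{grad}_\Sigma\mathcal V$. ∎

### A.4 Proof of Proposition 4

Put $d=n^2$ and $R=4\cdot9^{d-1}$. We use two published bounds.

- A polynomial $f$ of degree at most $4$ on $\mathbb R^d$ satisfies $|\nabla f|\ge c|f-f(x)|^{1-1/R}$ near each critical point $x$ (D'Acunto and Kurdyka, 2005).
- Eliminating a block of $k$ like quantifiers from a formula whose polynomials have degree at most $\delta\ge2$ gives a formula of degree $\delta^{O(k)}$ (Basu et al., 2006, Chapter 14).

**1) An inequality uniform in $\lambda$.** By the Milnor–Thom bound on the number of components of $\{\nabla F_\lambda=0\}$, the function $F_\lambda$ has at most $5^d$ critical values. Let $\Delta(W)$ be the distance from $F_\lambda(W)$ to these values. Let $\gamma(\lambda)$ be the largest $\gamma\le1$ such that distinct critical values differ by at least $\gamma$, and
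$$|\nabla F_\lambda|\ge\gamma\Delta^{1-1/R}\qquad\text{on }\{F_\lambda\le1/\lambda\}. \tag{7}$$
This sublevel set is compact, so $\gamma(\lambda)>0$.

Eliminating $W$ describes the set of triples $(\lambda,F_\lambda(W),|\nabla F_\lambda(W)|^2)$ in degree $2^{O(d)}$. The graph of $\gamma$ is defined from this set using a bounded number of further variables and polynomials of degree $O(R)$. It therefore lies on an algebraic curve of degree $2^{O(d)}$.

After division by a power of $\gamma$, the equation of this curve reads $P_0(\lambda)+\gamma P_1(\lambda,\gamma)=0$ with $P_0\ne0$. Hence $\gamma(\lambda)\ge\lambda^D$ for small $\lambda$, where $1\le D\le2^{O(d)}$. From now on we use (7) with $\gamma=\lambda^D$.

**2) Time spent near a non-minimal critical value.** The flow is $\dot W=-GW$, with $G=\mathcal A^*(h(W)-y)+\lambda I$. Along it, $|W|^2\le C/\lambda$ and $|G|\le C$. In particular $\sigma_{\min}(W(t))\ge ce^{-Ct}$.

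For a critical value $v$, let $I_v$ be the interval of times at which $|F_\lambda-v|\le\gamma^{8R}$. By (7), the path has length at most $2R\gamma^7$ during $I_v$. So $G$ varies by at most $\gamma^5$ there.

Suppose that $v$ is not the minimum and that $I_v$ lasts at least one time unit. At some time in $I_v$, we have $|\nabla F_\lambda|\le2R\gamma^7$. Let $X_\lambda$ be an optimal value of $WW^\top$, so that $\operatorname{tr}X_\lambda\le C/\lambda$. At that time, convexity in $WW^\top$ gives
$$\gamma\le2(F_\lambda-\min F_\lambda)\le\langle G,WW^\top-X_\lambda\rangle=\langle\nabla F_\lambda,W\rangle-\langle G,X_\lambda\rangle .$$
For small $\lambda$, it follows that $G$ has an eigenvalue at most $-\gamma^3$. For any $t_1<t_2$ in $I_v$, Lemma 3 now gives
$$C\lambda^{-1/2}\ge e^{\gamma^3(t_2-t_1)/2-Ct_1},\qquad\text{hence}\qquad1+t_2\le\gamma^{-4}(1+t_1).$$
The last inequality also holds if $I_v$ lasts less than one time unit.

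**3) Conclusion.** Outside the intervals $I_v$ we have $|\nabla F_\lambda|\ge\gamma^{8R+1}$, so the total time spent there is at most $C\gamma^{-16R-2}$. The flow thus enters the interval of the minimal value by time
$$\gamma^{-16R-3-4\cdot5^d}=\lambda^{-2^{O(d)}}.$$
It never leaves that interval, and its remaining length is at most $2R\gamma^7\le\lambda$. ∎

### A.5 Proof of Proposition 5

We identify $\nu$ with a $4\times4$ matrix supported on $\Omega$, so that $Z(\nu)=\begin{pmatrix}I&-\nu\\-\nu^\top&I\end{pmatrix}$. The rows of $U,V$ are denoted $U_i,V_j$.

**Regularity.** Suppose that $\nu V=0$ and $\nu^\top U=0$ at a point of $\mathcal M$. For $i=3,4$, the observed minor with rows $\{1,i\}$ and columns $\{2,i\}$ is nonzero. Thus $V_2,V_i$ are independent, and row $i$ of $\nu$ vanishes. Row $2$ vanishes because $V_1\ne0$, and then row $1$ vanishes because $U_1\ne0$. This proves Assumption 1.

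**The set $\Sigma$.** Take
$$\nu_0=\begin{pmatrix}3/4&1/2\\1/2&0\end{pmatrix}\oplus I_2 .$$
For $\delta=(\delta U,\delta V)$, set $P=\delta U_1-2\delta V_2$, $Q=\delta U_1-\delta V_1$, $R=\delta V_1-2\delta U_2$ and $D_i=\delta U_i-\delta V_i$. Then
$$\langle Z_0\delta,\delta\rangle=\tfrac14|P|^2+\tfrac34|Q|^2+\tfrac14|R|^2+|D_3|^2+|D_4|^2 .$$
So $Z_0\succeq0$, and $Z_0W=0$ means that $U=V$ and $U_1=2U_2$. On this subspace the nine constraints reduce to five:
$$|U_2|^2=\langle U_2,U_3\rangle=\langle U_2,U_4\rangle=1,\qquad|U_3|^2=|U_4|^2=2 .$$
They have solutions, and their differentials are independent at each one. Hence $\nu_0$ is the certificate of Lemma 1, and $\Sigma$ is nondegenerate.

The points of $\Sigma$ have $U=V$ with rows $2e,\ e,\ e+f,\ e+g$, where $e,f,g$ are unit vectors and $f,g\perp e$. With $\omega=\langle f,g\rangle$, the test loss is $|WW^\top-X^\star|^2=8(1-\omega)^2$.

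**The potential.** Let $m_{ij}$ be the variation of $\langle U_i,V_j\rangle$. The constraints of (4) are $m_{ij}=-(\nu_0)_{ij}/2$. Variations with $Z_0\delta=0$ cost nothing and adjust the five quantities above freely. The constraints that remain are those on $m_{11}-2m_{12}$, $m_{11}-2m_{21}$ and $m_{1i}-2m_{i2}$ for $i=3,4$. With $b=1/16$, they read
$$\langle P-Q,e\rangle=b,\qquad\langle Q+R,e\rangle=b,\qquad\langle P,U_i\rangle=2\langle D_i,e\rangle\quad(i=3,4).$$
Write $P=\alpha e+P_\perp$ and minimise over $Q,R,D_3,D_4$. This gives
$$8\mathcal V=\min_{\alpha,P_\perp}\Big[2b^2+5(\alpha-b)^2+|P_\perp|^2+(\alpha+\langle P_\perp,f\rangle)^2+(\alpha+\langle P_\perp,g\rangle)^2\Big].$$
The last three terms are minimal at $P_\perp=-\alpha(f+g)/(2+\omega)$, where they sum to $2\alpha^2/(2+\omega)$. Minimising over $\alpha$,
$$\mathcal V=2^{-10}\Big(1+\frac5{12+5\omega}\Big),$$
which has negative derivative in $\omega$.

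By Lemma 4, $W^\circ_\infty$ has rank three, so $|\omega|<1$ there. The gradient of $\omega$ on $\Sigma$ vanishes exactly where $|\omega|=1$. Along $x(\tau)$, therefore, $\omega$ increases to $1$ without reaching it. Proposition 3 gives the result, with $L(\tau)=8(1-\omega(x(\tau)))^2$. ∎

### A.6 Proof of Proposition 6

A *circuit* consists of an $l\times k$ matrix $T(z)=\sum_{j=0}^Nz_jT_j$ and distinct two-element subsets $e_1,\dots,e_N$ of $\{1,\dots,k\}$. By the implicit function theorem, the system
$$z_0=\theta,\qquad z_j=\big(T(z)^\top T(z)\big)_{e_j}\quad(1\le j\le N) \tag{8}$$
has a unique analytic solution $z(\theta)$ near $0$, and $z_j=O(\theta^2)$ for $j\ge1$. The *order* $q$ of the circuit is the order of vanishing of $z_N$. We assume that it is finite, which forces $T_0\ne0$. Steps 1–3 turn a circuit into an instance with $n=l+k+2$ and $a=q+1$.

**1) The instance.** Split the rows of $W$ into $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{k\times n}$ with rows $b_i$, and two rows $c_1,c_2$. Let $\beta>0$ be small, and let $\sigma$ be the sign of the leading coefficient of $z_N$. Put $g_j=2\beta\langle A,T_jB\rangle$. The measurements are as follows.

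| Group | Measurement | Label |
|---|---|---|
| (a) | $g_0$ | $0$ |
| (b) | $\lvert b_i\rvert^2-\mathbf 1_{i=1}\,g_0$ | $1$ |
| (c) | $2\langle b_i,b_{i'}\rangle+\sum_{j\ge1}\mathbf 1_{e_j=\{i,i'\}}\,g_j+\mathbf 1_{e_N=\{i,i'\}}\,\sigma\beta\lvert c_2\rvert^2$, for $i<i'$ | $0$ |
| (d) | $\langle b_i,c_1\rangle$ and $\langle b_i,c_2\rangle$ | $0$ |
| (e) | $\frac12\lvert A\rvert^2+\lvert c_1\rvert^2+\lvert c_2\rvert^2$ | $1$ |

The labels are those of $X^\star=\operatorname{diag}(0_l,I_k,1,0)$. Let $\nu_0$ equal $1$ on groups (a), (b), (e), and $0$ elsewhere. Then $\langle\nu_0,h(W)\rangle=|W|^2-\frac12|A|^2$. Hence $F$ is coercive, $\langle Z_0W,W\rangle=\frac12|A|^2$, and $\Sigma=\mathcal M\cap\{A=0\}$.

To check regularity, add (a) to the first equation of (b), and divide (a) by $\beta$. The resulting system is smooth in $\beta$ and has uniformly bounded solutions, so it suffices to treat $\beta=0$. There $BB^\top=I$, and the following variations give a triangular, surjective differential:

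- scaling $(A,c_1,c_2)$ changes only (e);
- $\delta A=T_0B$ changes (a) and leaves (b), (c), (d) fixed;
- moving $c_1,c_2$ in the row space of $B$ changes (d) arbitrarily and leaves (b), (c) fixed;
- $\delta B=\Lambda B$, with $\Lambda$ symmetric, changes (b), (c) arbitrarily.

This proves Assumption 1 for small $\beta$. On $\{A=0\}$, measurement (a) vanishes identically, and the same argument applies to the others. So $\Sigma$ is nondegenerate.

**2) The multipliers.** Put $\bar z=z(\theta)/(2\beta^2)$, $\bar T=T(\bar z)$ and $S=2\beta^2\bar T^\top\bar T$. By (8), $S_{e_j}=\bar z_j$. Define $\nu(\theta)$ by letting $\nu_0-\nu(\theta)$ equal $\bar z_0+S_{11}$ on (a), $S_{ii}$ on (b), $S_{ii'}$ on (c), and $0$ elsewhere. Expanding gives
$$\langle Z(\nu(\theta))W,W\rangle=\tfrac12|A+2\beta\bar TB|^2+\sigma\beta\bar z_N|c_2|^2. \tag{9}$$

**3) The late dynamics.** Fix $x=(0,B,c_1,c_2)\in\Sigma$. The matrix $H_0=BB^\top\succ0$ depends only on $\chi=|c_2|^2\in[0,1]$. We seek $\iota_\lambda(x)$ of the form
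$$(-2\beta\bar TB',\ B',\ \kappa c_1,\ \kappa c_2),\qquad B'=H^{1/2}H_0^{-1/2}B,$$
with $h(\iota_\lambda(x))=y-\lambda\nu(\theta)$. The unknowns are $\theta$, $\kappa$ and the symmetric matrix $H$. Group (d) holds automatically.

At $\lambda=0$, a solution is $(\theta,\kappa,H)=(0,1,H_0)$, and the linearised system is triangular. Measurement (a) has differential $-2|T_0B|^2\,d\theta$, measurement (e) has differential $2\,d\kappa$, and (b), (c) then determine $dH$. The implicit function theorem gives a smooth solution with
$$\theta=\frac{\lambda}{2\operatorname{tr}(T_0H_0T_0^\top)}+O(\lambda^2).$$
By (1) and (9),
$$\nabla F_\lambda(\iota_\lambda(x))=\lambda^{q+1}\,\Gamma(\chi)\,(0,0,0,c_2)+O(\lambda^{q+2})$$
for a smooth positive function $\Gamma$. Lemma 2 applies with $a=q+1$ and $d\mathcal V=\frac12\Gamma(\chi)\,d\chi$.

By Lemma 4, both $c_1$ and $c_2$ are nonzero at $W^\circ_\infty$, so $0<\chi<1$ there. The gradient of $\chi$ on $\Sigma$ vanishes exactly where $\chi\in\{0,1\}$: elsewhere one can change $\chi$ by rescaling $c_1,c_2$ and adjusting $B$. Thus $\chi(x(\tau))$ decreases to $0$ without reaching it. A point of $\Sigma$ has $WW^\top=X^\star$ if and only if $\chi=0$. The flow therefore groks with exponent $q+1$.

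**4) A circuit for (i).** Binary expansion gives integers $1=q_0<\dots<q_N=a-1$ with $N\le2\log_2a$, where each $q_j$, $j\ge1$, is a sum $q_i+q_{i'}$ of earlier terms. Let row $j$ of $T$ contain $z_i$ in column $2j-1$, $z_{i'}$ in column $2j$, and zeros elsewhere. Set $e_j=\{2j-1,2j\}$. Then $z_j=\theta^{q_j}$ and $n=3N+2$.

**5) A circuit for (ii).** Number the cells $(i,i')\in\{1,\dots,p\}^2$ by $j(i,i')=0,\dots,p^2-1$, in order of nondecreasing $i'-i$. Let $N=p^2$, and let $T$ have $2p$ columns and rows indexed by $2,\dots,2p$. Set
$$T_{i+i',\,i}=T_{i+i',\,p+i'}=z_{j(i,i')},\qquad e_{j(i,i')+1}=\{i,\,p+i'\},$$
with all other entries zero. For $j=j(i,i')$, system (8) becomes
$$z_{j+1}=z_j^2+\sum_{s\ne0}z_{j(i,i'+s)}\,z_{j(i+s,i')},$$
where terms with a cell outside the square are omitted. Each product in the sum has a factor of index greater than $j$: the first if $s>0$, and the second if $s<0$.

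Let $o_j$ be the least order of vanishing among $z_j,\dots,z_N$. All the variables vanish at $\theta=0$, so the equations give $o_{j+1}\ge\min(2o_j,\,o_{j+1}+1)$. Hence $o_{j+1}\ge2o_j$, and $o_j\ge2^j$. Consequently
$$z_{j+1}=z_j^2+O(\theta^{2^{j+1}+1}).$$
Induction gives $z_j=\theta^{2^j}(1+O(\theta))$. Thus $q=2^{p^2}$ with $n=4p+1$. Adding zero rows to $T$ gives every larger $n$. ∎

## Appendix B. Auxiliary proofs

### B.1 Proof of Lemma 3

Choose $\beta\in[-\mu,-\mu/2]$ at distance at least $\mu/(4n)$ from the spectrum of $G_0$, and let $S=\operatorname{sign}(\beta I-G_0)$. If $\dot v=-Gv$, then $Q=\langle v,Sv\rangle$ satisfies
$$\dot Q=-2\beta Q+2\langle v,S(\beta I-G_0)v\rangle-2\langle Sv,(G-G_0)v\rangle\ge-2\beta Q .$$
Start from a unit eigenvector for the least eigenvalue of $G_0$. Then $Q(t_1)=1$, so $|v(t_2)|^2\ge e^{\mu(t_2-t_1)}$. If $W(t_1)$ is invertible, the claim follows from $v(t_2)=W(t_2)W(t_1)^{-1}v(t_1)$. Otherwise it is trivial. ∎

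### B.2 Proof of Lemma 1

The bounded flow $W^0$ converges to a critical point $\Phi$, and is invertible at all finite times. By Lemma 3, $\mathcal A^*(h(\Phi)-y)\succeq0$. Convexity in $WW^\top$ then makes $\Phi$ a global minimiser, so $\Phi\in\mathcal M$.

**(i)** For small $f_0>0$, the map $J_W$ is uniformly onto on $\mathcal N=\{|W|\le|\Phi|+1,\ F\le f_0\}$. There $|\nabla F|^2\asymp F$, and so
$$\tfrac d{dt}F(W^\lambda)\le-cF(W^\lambda)+C\lambda^2. \tag{10}$$
Given a small $\delta>0$, choose $t_0$ with $|W^0(t_0)-\Phi|<\delta$. The same inequality holds for $W^\lambda(t_0)$ when $\lambda$ is small. By (10), the flow then moves by at most $C\delta+C\sqrt\lambda$ before time $t_1=\lambda^{-1/2}$. So $W^\lambda(t_1)\to\Phi$ and $F(W^\lambda(t_1))=O(\lambda^2)$. Monotonicity of $F_\lambda$ keeps the flow in $\mathcal N$ afterwards, and (10) keeps $F=O(\lambda^2)$.

The curves $w^\lambda(\tau)=W^\lambda(t_1+\tau/\lambda)$ satisfy $\int|\dot w^\lambda|^2\le C$. They also satisfy $P(w^\lambda)(\dot w^\lambda+w^\lambda)=0$, where $P(W)$ is the orthogonal projection onto $\ker J_W$. Along a subsequence they converge locally uniformly, with weakly convergent derivatives, to a curve in $\mathcal M$ that satisfies the same identity. This curve is $W^\circ$ by uniqueness.

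**(ii)** For $\lambda=0$, (10) makes the residual integrable, so $\Phi$ is invertible by Liouville's formula. The Riemannian flow has the form $\dot W^\circ=-Z(\nu(W^\circ))W^\circ$ with $\nu(\cdot)$ smooth. It is a bounded analytic gradient flow, so it converges. Put $\nu_0=\nu(W^\circ_\infty)$. Then $Z_0W^\circ_\infty=0$, and $Z_0\succeq0$ by Lemma 3.

On $\mathcal M$ we have $|W|^2=\langle\nu_0,y\rangle+\langle Z_0W,W\rangle$, which gives the description of $\Sigma$. Uniqueness of $\nu_0$ follows from Assumption 1. ∎

### B.3 Proof of Lemma 4

At $x\in\Sigma$, the Hessian of $\frac12|W|^2$ on $\mathcal M$ is $\delta\mapsto\langle Z_0\delta,\delta\rangle$, and its kernel is $T_x\Sigma$. So $W^\circ$ converges exponentially, and $R(t)=Z(\nu(W^\circ(t)))-Z_0$ is integrable.

We now use Levinson's classical argument. Let $\Pi$ be the orthogonal projection onto $\ker Z_0$, and let $v_\infty\in\ker Z_0$. For large $T$, the equation
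$$v(t)=v_\infty+\int_t^\infty\Pi R(s)v(s)\,ds-\int_T^te^{-(t-s)Z_0}(I-\Pi)R(s)v(s)\,ds$$
has a bounded solution on $[T,\infty)$, by contraction. This solution satisfies $\dot v=-(Z_0+R)v$ and tends to $v_\infty$. Since $W^\circ$ is a fundamental matrix of the same equation, $v_\infty$ lies in the range of $W^\circ_\infty$. The reverse inclusion is $Z_0W^\circ_\infty=0$. ∎

### B.4 Proof of Lemma 2

Put $b_\lambda=F_\lambda(\iota_\lambda(W^\circ_\infty))$. The differential of $F_\lambda\circ\iota_\lambda$ is $\lambda^a\langle\xi,\cdot\rangle+O(\lambda^{a+1})$. By smoothness, on $\Sigma'$ we have
$$F_\lambda\circ\iota_\lambda=b_\lambda+\lambda^a\mathcal V+O(\lambda^{a+1})\quad\text{in }C^1,\qquad d\mathcal V=\langle\xi,\cdot\rangle .$$

**1) Local estimates.** Cover $\Sigma'$ by finitely many small charts $(x,v,r)$, with $r=h(W)-y$ and $\Sigma=\{v=0,\ r=0\}$. In such a chart $F_\lambda=\frac14|r|^2+\lambda\ell(x,v,r)$, where $\ell=\frac12|W|^2$. Nondegeneracy gives $\partial_v^2\ell\succ0$. Hence $F_\lambda$ is $c\lambda$-strongly convex in $(v,r)$ for small $\lambda$.

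The image of $\iota_\lambda$ is a graph over $x$. Let $\zeta=(\zeta_v,\zeta_r)$ be the displacement from this graph, and use the coordinates $(x,\zeta)$. Taylor's formula gives
$$F_\lambda(x,\zeta)=F_\lambda(x,0)+\langle g_\lambda(x),\zeta\rangle+\tfrac14|\zeta_r|^2+\lambda R_\lambda(x,\zeta).$$
Here $g_\lambda=O(\lambda^a)$ in $C^1$, $\partial_xR_\lambda=O(|\zeta|^2)$, and $F_\lambda(x,0)$ has the expansion above.

Strong convexity gives $\lambda|\zeta|\le C(|\nabla F_\lambda|+\lambda^a)$. It also bounds $F_\lambda(x,\zeta)-F_\lambda(x,0)$ below by $-C\lambda^{2a-1}$ and above by $C|\nabla F_\lambda|^2/\lambda$. Therefore
$$-C\lambda^{a+1}\le F_\lambda-b_\lambda-\lambda^a\mathcal V(x)\le C\lambda^{a+1}+C|\nabla F_\lambda|^2/\lambda, \tag{11}$$
$$\partial_xF_\lambda=\lambda^a\partial_x\mathcal V+O\big(\lambda^{a+1}+|\nabla F_\lambda|^2/\lambda\big). \tag{12}$$

**2) Junction with the second phase.** For large $T$ and small $\lambda$, the flow stays in these charts after time $T/\lambda$. Let $e=F_\lambda-b_\lambda-C_2\lambda^a$, with $C_2$ large. By (11), $e\ge-2C_2\lambda^a$ and $|\nabla F_\lambda|^2\ge c\lambda e$. By (2), $e\le E_\lambda$.

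While $e>0$, it decays at rate at least $c\lambda$, and the path has length at most $C(E_\lambda(W^\lambda(T/\lambda))/\lambda)^{1/2}$. Once $e\le0$, the length travelled before $t_1=\lambda^{-3/2}$ is at most $(2C_2\lambda^at_1)^{1/2}=o(1)$. By (3), it follows that $W^\lambda(t_\lambda)\to W^\circ_\infty$ whenever $1/\lambda\ll t_\lambda\le t_1$.

Moreover, $F_\lambda\le b_\lambda+C\lambda^a$ from time $t_1$ onwards. Since $E_\lambda\circ\iota_\lambda=O(\lambda^2)$, we then have $E_\lambda=O(\lambda^2)$, and the flow remains within $o(1)$ of $\Sigma'$.

**3) The limit flow.** Let $w^\lambda(\tau)=W^\lambda(t_1+\tau/\lambda^a)$. The available energy is $O(\lambda^a)$, so $\int_0^\infty|\dot w^\lambda|^2\le C$. Along a subsequence, $w^\lambda$ converges locally uniformly, with weakly convergent derivatives, to a curve $w$ in $\Sigma'$ starting at $W^\circ_\infty$. In a chart, (12) reads
$$-\langle\dot w^\lambda,\partial_{x_i}\rangle=\partial_{x_i}\mathcal V+O\big(\lambda+\lambda^{a-1}|\dot w^\lambda|^2\big).$$
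The error tends to zero locally in $L^1$, and the coordinate fields converge uniformly to a basis of $T_w\Sigma$. Thus $\dot w=-\operatorname{grad}_\Sigma\mathcal V(w)$. Uniqueness of this flow proves (i).

For (ii), fix $\tau$. At some rescaled time in $[\tau,\tau+1]$, we have $|\dot w^\lambda|\le C$. At that time, the upper bound in (11) gives $F_\lambda\le b_\lambda+\lambda^a(\mathcal V(x(\tau))+o(1))$. This inequality persists at all later times. By the lower bound in (11), every limit point in (ii) has $\mathcal V\le\mathcal V(x(\tau))$. Since $\tau$ was arbitrary, (ii) follows. ∎
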